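\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}\def\oR{\overline{\R}}\def\B{\mathbb{B}}
\def\ph{\varphi}\def\ve{\varepsilon}\def\lm{\lambda}
\def\ox{\bar x}\def\oz{\bar z}\def\la{\langle}\def\ra{\rangle}
\def\gph{\operatorname{gph}}\def\hp{\widehat\partial}
\newcommand{\ic}[1]{\mathbin{\square_{#1}}}

\title{\bf Variational Convexity, Moreau Envelopes,\\ and Smoothness of Dual Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\small{\bf Abstract}. On a smooth and $2$-uniformly convex Banach space, a prox-bounded, prox-regular, and weakly sequentially lower semicontinuous function is known to be variationally convex if and only if its tilted Moreau envelopes are locally convex. We determine all Banach spaces with this property: they are those whose dual norm is G\^ateaux smooth. With prox-regularity relaxed to a subsmoothness condition, weak lower semicontinuity can be dropped exactly when the dual norm is Fr\'echet smooth. The tilted envelope can then be replaced by the standard one exactly when the norm itself is Fr\'echet smooth as well. For any nonzero modulus of convexity, the corresponding characterization holds if and only if the space is $2$-uniformly convex.}

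\section{Introduction}

{\em Variational convexity}, due to Rockafellar \cite{R19}, describes functions that cannot be distinguished from convex ones by the subgradients and function values near a given point of the subdifferential graph. In finite dimensions it is characterized by local monotonicity of the subdifferential \cite{R19} and by local convexity of Moreau envelopes \cite{KMP}. A version with an arbitrary real modulus $s$, which also covers prox-regularity, is developed in \cite{R25}; see \cite{PR26} for the recent finite-dimensional theory.

The infinite-dimensional theory was initiated by Khanh, Khoa, Mordukhovich, and Phat \cite{KKMP22}. Their main result \cite[Theorem~4.6]{KKMP22} makes variational convexity equivalent to local (maximal) monotonicity and to local convexity of the {\em tilted} Moreau envelopes. It assumes that the space is smooth and $2$-uniformly convex, and that the function is prox-bounded, prox-regular, and weakly sequentially lower semicontinuous (l.s.c.). The {\em standard} envelope is treated there in Hilbert spaces and at stationary points. The expanded paper \cite{KKMP24} adds strong variational convexity, defined through a quadratic shift, and Garrido \cite{Gar} gives a graphical derivative test in Hilbert spaces. We know of no earlier result identifying the geometry that the envelope characterization requires.

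This paper gives {\em necessary and sufficient} conditions. Prox-regularity is first relaxed to {\em regular subsmoothness}, a property shared by all prox-regular and all $\mathcal C^1$ functions. Theorems~\ref{main} and \ref{sharp} then establish the following for prox-bounded functions on a Banach space $X$.
\begin{itemize}
\item Tilted envelopes characterize variational convexity of weakly sequentially l.s.c.\ functions if and only if the norm of $X^*$ is {\em G\^ateaux smooth}. Necessity holds already for the class of functions in \cite{KKMP22}. Neither reflexivity nor smoothness of $X$ is needed.
\item They do so for all l.s.c.\ functions if and only if the norm of $X^*$ is {\em Fr\'echet smooth}.
\item Standard envelopes do so for all l.s.c.\ functions if and only if the norms of {\em both} $X$ and $X^*$ are Fr\'echet smooth. This covers $L^p$ for every $1<p<\infty$.
\end{itemize}
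Thus $2$-uniform convexity is superfluous at modulus zero. By Theorem~\ref{moduli}, it is exactly the right assumption at every other modulus, positive or negative.

Section~\ref{prel} contains definitions and basic tools. Section~\ref{sub} treats subdifferential descriptions for an arbitrary modulus. The envelope characterizations are proved in Section~\ref{env}, and their geometric assumptions are shown to be necessary in Section~\ref{nec}. Section~\ref{mod} deals with nonzero moduli. Our terminology follows \cite{DGZ,M06}.

\section{Preliminaries and Basic Tools}\label{prel}

Let $X$ be a real Banach space, $S_X$ its unit sphere, and $\B_r$ the closed ball of radius $r$ about the origin. Put $\oR:=(-\infty,\infty]$, and let $\ph\colon X\to\oR$ be l.s.c. For $\ve\ge0$, an {\em $\ve$-subgradient} of $\ph$ at a point $x$ with $\ph(x)<\infty$ is any $x^*\in X^*$ such that
\[
\liminf_{y\to x}\frac{\ph(y)-\ph(x)-\la x^*,y-x\ra}{\|y-x\|}\ge-\ve .
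\]
The $0$-subgradients form the {\em regular subdifferential} $\hp\ph(x)$. The {\em limiting subdifferential} $\partial\ph(x)$ consists of the weak$^*$ limits of sequences of $\ve_k$-subgradients at points $x_k\to x$ with $\ph(x_k)\to\ph(x)$ and $\ve_k\to0$. The {\em duality mapping} is $J:=\partial(\frac12\|\cdot\|^2)$. Given $\ox^*\in\partial\ph(\ox)$ and $\ve>0$, set
\[
W_\ve:=\big\{(u,u^*)\;\big|\;\|u-\ox\|<\ve,\ \|u^*-\ox^*\|<\ve,\ \ph(u)<\ph(\ox)+\ve\big\},\qquad\Gamma_\ve:=W_\ve\cap\gph\partial\ph .
\]

For $s\in\R$, a function $g$ is {\em $s$-convex} on a convex set if
\begin{equation}\label{sconv}
g\big((1-t)u+tx\big)\le(1-t)g(u)+tg(x)-\tfrac s2\,t(1-t)\|x-u\|^2
\end{equation}
for all $u,x$ in this set and $t\in(0,1)$. For $s>0$ this is Polyak's strong convexity, which outside Hilbert spaces differs from convexity of $g-\frac s2\|\cdot\|^2$; see \cite[Section~3]{KKMP24}. If $g$ is $s$-convex on $X$, then
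\begin{equation}\label{sineq}
g(x)\ge g(u)+\la u^*,x-u\ra+\tfrac s2\|x-u\|^2\quad\text{for all }x\in X,\ u^*\in\partial g(u).
\end{equation}
Indeed, letting $t\downarrow0$ in \eqref{sconv} gives this for $\ve$-subgradients up to the error $\ve\|x-u\|$, and one passes to the limit.

\begin{Definition}[\cite{R19,R25}]\label{vc}
The function $\ph$ is {\em variationally $s$-convex} at $\ox$ for $\ox^*\in\partial\ph(\ox)$ if there are a convex neighborhood $U\times V$ of $(\ox,\ox^*)$, a number $\ve>0$, and an l.s.c.\ $s$-convex function $g\colon X\to\oR$ such that $g\le\ph$ on $U$,
\begin{equation}\label{vceq}
\big(\{u\in U\mid\ph(u)<\ph(\ox)+\ve\}\times V\big)\cap\gph\partial\ph=(U\times V)\cap\gph\partial g,
\end{equation}
and $\ph(u)=g(u)$ for all $(u,u^*)$ in this set. For $s=0$ we speak of {\em variational convexity}.
\end{Definition}

It does not matter whether $g$ is given on $U$ or on $X$, since it may be set equal to $\infty$ outside a small closed ball about $\ox$.

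\begin{Definition}
Let $\ox^*\in\partial\ph(\ox)$ and $s\in\R$. The following notions refer to the pair $(\ox,\ox^*)$.
\begin{itemize}
\item[\bf(i)] $\ph$ satisfies the {\em $s$-subgradient inequality} if for some $\ve>0$
\begin{equation}\label{Ss}
\ph(x)\ge\ph(u)+\la u^*,x-u\ra+\tfrac s2\|x-u\|^2\quad\text{whenever }\|x-\ox\|\le\ve,\ (u,u^*)\in\Gamma_\ve .
\end{equation}
It is {\em prox-regular} if this holds for some $s$.
\item[\bf(ii)] $\partial\ph$ is {\em $\ph$-locally $s$-monotone} ({\em monotone} if $s=0$) if for some $\ve>0$ any two pairs in $\Gamma_\ve$ satisfy $\la u_1^*-u_2^*,u_1-u_2\ra\ge s\|u_1-u_2\|^2$. It is {\em $\ph$-locally maximal monotone} if $\Gamma_\ve=W_\ve\cap\gph T$ for some $\ve>0$ and some maximal monotone operator $T$.
\item[\bf(iii)] $\ph$ is {\em regularly subsmooth} if for every $c>0$ there is $\ve>0$ such that all $(u,u^*)\in\Gamma_\ve$ satisfy $u^*\in\hp\ph(u)$ and
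\[
\ph(x)\ge\ph(u)+\la u^*,x-u\ra-c\|x-u\|\quad\text{whenever }\|x-\ox\|\le\ve .
\]
\end{itemize}
\end{Definition}

Property {\bf(iii)} is a localized variant of the subsmoothness of Aussel, Daniilidis, and Thibault \cite{ADT}. It holds for prox-regular functions and for $\mathcal C^1$ functions, and $-|x|^{3/2}$ shows that it is strictly weaker than prox-regularity. We call $\ph$ {\em prox-bounded} if $\ph\ge-\alpha(1+\|\cdot\|^2)$ for some $\alpha>0$. It is {\em weakly sequentially l.s.c.\ around $\ox$} if $\ph(u)\le\liminf_k\ph(u_k)$ whenever $u$ is near $\ox$ and $u_k\to u$ weakly.

None of these properties changes when $(\ph,\ox,\ox^*)$ is replaced by $(f,0,0)$, where
\begin{equation}\label{norm}
f(y):=\ph(\ox+y)-\ph(\ox)-\la\ox^*,y\ra .
\end{equation}
From now on $f$ denotes this function, and $\Gamma_\ve$ refers to $(f,0,0)$.

\begin{Lemma}\label{crit}
The function $f$ is variationally $s$-convex at $0$ for $0$ if and only if there are $r,\delta>0$ and an l.s.c.\ $s$-convex function $g\colon X\to\oR$ such that:
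\begin{itemize}
\item[\bf(A)] $g\le f$ on $\B_r$, and $f(u)=g(u)$ whenever $u^*\in\partial g(u)$, $\|u\|\le r$, and $\|u^*\|\le r$.
\item[\bf(B)] $\Gamma_\delta\subset\gph\partial g$.
\end{itemize}
In this case $g(0)=0$, $0\in\partial g(0)$, and $f$ satisfies the $s$-subgradient inequality.
\end{Lemma}
\begin{proof}
Necessity is clear, and the last statement follows from {\bf(A)}, {\bf(B)}, and \eqref{sineq}. For sufficiency, put $\ve:=\delta$ and let $U,V$ be the open balls of radius $\eta<\min\{r,\delta\}$ with $(1+|s|)\eta^2<\delta$. The inclusion ``$\subset$'' in \eqref{vceq} follows from {\bf(B)}. If $(u,u^*)\in(U\times V)\cap\gph\partial g$, then {\bf(A)} and \eqref{sineq} give $u^*\in\hp f(u)$ and $f(u)=g(u)\le\la u^*,u\ra-\frac s2\|u\|^2<\delta$.
\end{proof}

A norm is {\em G\^ateaux} ({\em Fr\'echet}) {\em smooth} if it is differentiable in that sense off the origin. We use {\em \v Smulyan's criterion} \cite[Theorem~I.1.4]{DGZ}: the dual norm is G\^ateaux (Fr\'echet) differentiable at $\ell\in S_{X^*}$ if and only if $z_k-z_k'\to0$ weakly (in norm) whenever $z_k,z_k'\in S_X$, $\la\ell,z_k\ra\to1$, and $\la\ell,z_k'\ra\to1$.

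\begin{Lemma}\label{smul}
Let the norm of $X^*$ be G\^ateaux $($Fr\'echet$)$ smooth, and let $v\in X^*$. Then the difference of any two minimizing sequences of $\frac12\|\cdot\|^2-\la v,\cdot\ra$ tends to zero weakly $($in norm$)$.
\end{Lemma}
\begin{proof}
The infimum equals $-\frac12\|v\|^2$, and the value at $w$ exceeds it by $\frac12(\|w\|-\|v\|)^2+(\|v\|\|w\|-\la v,w\ra)$. Minimizing sequences therefore satisfy $\|w_k\|\to\|v\|$ and $\la v,w_k\ra\to\|v\|^2$. This settles the case $v=0$. Otherwise normalize and apply \v Smulyan's criterion.
\end{proof}

The dual norm is Fr\'echet smooth exactly when $X$ is reflexive, strictly convex, and has the Kadec--Klee property. For reflexive $X$, it is G\^ateaux smooth exactly when $X$ is strictly convex. Every space with separable dual, for instance $c_0$, has an equivalent norm with G\^ateaux smooth dual norm. These facts can be found in \cite{DGZ,Meg}.

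A norm is {\em $2$-uniformly convex} if its modulus of convexity is bounded below by a positive multiple of $t^2$. Such spaces are reflexive and hence Asplund. The property is equivalent to the $\kappa$-convexity of $\frac12\|\cdot\|^2$ for some $\kappa>0$. It is also equivalent to the existence of $C>0$ such that the function $q:=\frac12\|\cdot\|^2$ on $X^*$ satisfies
\begin{equation}\label{dual2}
q(v+w)+q(v-w)-2q(v)\le C\|w\|^2\quad\text{for all }v,w\in X^*;
\end{equation}
see \cite{Xu,DGZ}. A norm is {\em $2$-uniformly smooth} if its square has a Lipschitz derivative.

We close this section with two facts about minimizing sequences. A {\em strong minimizer} is a minimizer to which every minimizing sequence converges in norm. The letter $L$ always denotes a convex function on $X$ with $L(0)=0$ that is bounded, and hence Lipschitz, on bounded sets. Put
\[
(f\ic rL)(x):=\inf_{y\in\B_r}\big\{f(y)+L(x-y)\big\}.
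\]

\begin{Lemma}\label{stab}
Let $h\colon X\to\oR$ satisfy $h(0)=0$, and let $0$ be a strong minimizer of $h+L(-\,\cdot)$ on $\B_r$. Then for every $\rho>0$ there is $\delta>0$ such that, for $\|x\|\le\delta$, each minimizing sequence for $(h\ic rL)(x)$ eventually satisfies $\|y_k\|\le\rho$ and $h(y_k)\le\rho$.
\end{Lemma}
\begin{proof}
Otherwise there are $x_j\to0$ and $y_j\in\B_r$ with $h(y_j)+L(x_j-y_j)\le L(x_j)+1/j$ and $\max\{\|y_j\|,h(y_j)\}>\rho$. Since $L$ is Lipschitz on bounded sets, $\{y_j\}$ is minimizing for $h+L(-\,\cdot)$. Thus $y_j\to0$ and $h(y_j)\to0$, a contradiction.
\end{proof}

\begin{Lemma}\label{fuzzy}
Let $Z$ be an Asplund space, let $F\colon Z\to\oR$ be l.s.c., and let $G\colon Z\to\R$ be convex and bounded on bounded sets. Suppose that $F+G$ has a finite infimum on a closed set $\Omega$, with a bounded minimizing sequence satisfying $w_k+\B_\eta\subset\Omega$ for some $\eta>0$. Then there are $w_k',w_k''\in Z$, $a_k\in\hp F(w_k')$, and $b_k\in\partial G(w_k'')$ such that
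\[
w_k'-w_k\to0,\quad w_k''-w_k\to0,\quad F(w_k')-F(w_k)\to0,\quad\|a_k+b_k\|\to0 .
\]
\end{Lemma}
\begin{proof}
Ekeland's principle gives $\eta_k\to0$ and a minimizing sequence $\{\widetilde w_k\}$ with $\widetilde w_k-w_k\to0$ such that $\widetilde w_k$ minimizes $F+G+\eta_k\|\cdot-\widetilde w_k\|$ on $\Omega$. For large $k$ it is an interior point of $\Omega$, and $F(\widetilde w_k)-F(w_k)\to0$. By the fuzzy sum rule \cite[Theorem~2.33]{M06}, the functions $F$ and $G+\eta_k\|\cdot-\widetilde w_k\|$ have regular subgradients whose sum has norm at most $1/k$, at points that differ from $\widetilde w_k$ by at most $1/k$ both in norm and in function value. It remains to apply the convex sum rule to the second function.
\end{proof}

\section{Subdifferential Characterizations with an Arbitrary Modulus}\label{sub}

In a Hilbert space the modulus $s$ can be removed by subtracting $\frac s2\|\cdot\|^2$. This device is not available for other norms, so we carry $s$ through the proofs. The first lemma extends, with no loss in the modulus, the hypomonotonicity criterion for prox-regularity of Poliquin and Rockafellar \cite{PR96} and its Hilbert space version by Bernard and Thibault \cite{BT05}. The idea of transferring monotonicity to an infimal regularization is borrowed from the global theory; cf.\ \cite{CJT}.

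\begin{Lemma}\label{mono}
Let $X$ be Asplund, let $0\in\hp f(0)$, and let $\partial f$ be $f$-locally $s$-monotone around $(0,0)$. Then $f$ satisfies the $s$-subgradient inequality.
\end{Lemma}
\begin{proof}
Let $s$-monotonicity hold on $\Gamma_\ve$, and put $c:=\ve/2$. Choose $0<r<\min\{\ve,1\}$ such that $8|s|r\le c$ and $f\ge-\frac c2\|\cdot\|$ on $\B_r$. The function $h:=f\ic r(c\|\cdot\|)$ is Lipschitz, $h\le f$ on $\B_r$, and $h\le c\|\cdot\|$. Put $\delta:=\min\{r/8,c/2\}$. If $\|x\|\le\delta$, then every minimizing sequence for $h(x)$ satisfies
\begin{equation}\label{loc}
\limsup_k\|y_k\|\le4\|x\|\le r/2,\qquad\limsup_kf(y_k)\le c\|x\|<\ve .
\end{equation}

Fix $(u,u^*)\in\Gamma_\delta$. Suppose that such a sequence comes with $y_k^*\in\hp f(y_k)$ and $z_k^*\in\partial(c\|\cdot\|)(z_k)$ for which $y_k+z_k\to x$ and $y_k^*-z_k^*\to0$. Then $(y_k,y_k^*)\in\Gamma_\ve$ for large $k$. Since $\la z_k^*,z_k\ra=c\|z_k\|$ and $\|u^*\|\le c/2$, we get
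\begin{equation}\label{key}
\begin{aligned}
\la z_k^*-u^*,x-u\ra&=\la y_k^*-u^*,y_k-u\ra+\la z_k^*-u^*,z_k\ra+o(1)\\
&\ge s\|y_k-u\|^2+\tfrac c2\|x-y_k\|+o(1)\\
&\ge s\|x-u\|^2+\tfrac c4\|x-y_k\|+o(1).
\end{aligned}
\end{equation}
The last step uses $\big|\|y_k-u\|^2-\|x-u\|^2\big|\le2r\|x-y_k\|$. Sequences of this kind exist by \eqref{loc} and Lemma~\ref{fuzzy}. Taking $x=u$ in \eqref{key} gives $y_k\to u$, so $h(u)=f(u)$ by lower semicontinuity.

Now let $\|x\|\le\delta$, $d:=x-u$, and $\eta>0$. Define $\psi(t):=t\la u^*,d\ra+\frac s2t^2\|d\|^2-\eta t$, and let $t_0$ minimize $h(u+td)-\psi(t)$ on $[0,1]$. Assume that $t_0>0$. Apply Lemma~\ref{fuzzy} on $\Omega=\B_r\times\R$ with
\[
F(y,t):=f(y)-\psi(t)\ \text{ for }t\in[0,1]\ \ (\infty\text{ otherwise}),\qquad G(y,t):=c\|u+td-y\|,
\]
and with a minimizing sequence whose second component is $t_0$. We obtain sequences as above for the point $u+t_0d$, with subgradients $(y_k^*,\tau_k)$ of $F$ and $(-z_k^*,\la z_k^*,d\ra)$ of $G$. Since $t_0>0$, we have $\tau_k\ge-\psi'(t_0)+o(1)$, and so $\la z_k^*,d\ra\le\psi'(t_0)+o(1)$. However, \eqref{key} at $u+t_0d$ yields
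\[
\la z_k^*,d\ra\ge\la u^*,d\ra+st_0\|d\|^2+o(1)=\psi'(t_0)+\eta+o(1).
\]
Hence $t_0=0$, and $f(x)\ge h(x)\ge f(u)+\psi(1)$. Let $\eta\downarrow0$.
\end{proof}

Let $\mu\ge0$, and suppose that $s+\mu>0$ or $s=\mu=0$. Put $\sigma(s,\mu):=s\mu/(s+\mu)$, with $\sigma(0,0):=0$. Then
\begin{equation}\label{harm}
s\|y\|^2+\mu\|z\|^2\ge\sigma(s,\mu)\|y+z\|^2\quad\text{for all }y,z\in X.
\end{equation}
This is elementary for $X=\R$. The general case follows from $\|y+z\|\le\|y\|+\|z\|$ if $s\ge0$, and from $\|y+z\|\ge\big|\|y\|-\|z\|\big|$ if $s<0$.

\begin{Lemma}\label{conv}
Let $X$ be Asplund, let $f$ satisfy the $s$-subgradient inequality with constant $\ve$, and let $0<r<\ve$. Suppose that $L$ is $\mu$-convex with $\mu$ as above, that $L$ is $(\ve/2)$-Lipschitz near $0$, and that $0$ is a strong minimizer of $f+L(-\,\cdot)$ on $\B_r$. Then $g:=f\ic rL$ is $\sigma(s,\mu)$-convex near $0$.
\end{Lemma}
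\begin{proof}
Write $\sigma:=\sigma(s,\mu)$. For $x$ in a small ball about $0$, Lemmas~\ref{stab} and \ref{fuzzy} provide $(y_k,y_k^*)\in\Gamma_\ve$ and $z_k^*\in\partial L(z_k)$ with $y_k+z_k\to x$, $y_k^*-z_k^*\to0$, and $f(y_k)+L(z_k)\to g(x)$. Fix $x'\in X$. Add \eqref{Ss} for $f$ at $y_k$ to \eqref{sineq} for $L$ at $z_k$, and use \eqref{harm}. This gives
\[
f(y)+L(x'-y)\ge g(x)+\la z_k^*,x'-x\ra+\tfrac\sigma2\|x'-x\|^2+o(1)
\]
uniformly in $y\in\B_r$, so the left-hand side may be replaced by $g(x')$. If $x=(1-t)x_0+tx_1$, add these inequalities for $x'=x_0,x_1$ with weights $1-t$ and $t$. The linear terms cancel, and \eqref{sconv} with modulus $\sigma$ follows as $k\to\infty$.
\end{proof}

The next theorem is a Banach space counterpart of \cite[Theorem~1]{R25}.

\begin{Theorem}\label{subd}
Let $X$ be an Asplund space, let $\ph\colon X\to\oR$ be l.s.c., let $\ox^*\in\partial\ph(\ox)$, and let $s\in\R$. Consider these properties at $(\ox,\ox^*)$:
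\begin{itemize}
\item[\bf(i)] $\ph$ is variationally $s$-convex.
\item[\bf(ii)] $\ph$ satisfies the $s$-subgradient inequality.
\item[\bf(iii)] $\ox^*\in\hp\ph(\ox)$, and $\partial\ph$ is $\ph$-locally $s$-monotone.
\end{itemize}
Then {\bf(i)}$\Longrightarrow${\bf(ii)}$\Longleftrightarrow${\bf(iii)}, and all three are equivalent if $s=0$. If $X$ admits an equivalent $2$-uniformly convex norm, then {\bf(ii)} implies variational $\sigma$-convexity, with respect to the original norm, for every $\sigma<s$.
\end{Theorem}
\begin{proof}
Lemma~\ref{crit} gives {\bf(i)}$\Longrightarrow${\bf(ii)}. Using \eqref{Ss} at $(\ox,\ox^*)$ and adding two copies of \eqref{Ss} gives {\bf(ii)}$\Longrightarrow${\bf(iii)}. Lemma~\ref{mono} gives {\bf(iii)}$\Longrightarrow${\bf(ii)}.

Assume {\bf(ii)} with constant $\ve$, and put $c:=\ve/4$ and $r:=\ve/2$. If $s=0$, let $\mu:=0$ and $L:=c\|\cdot\|$. Otherwise, let $|\cdot|$ be an equivalent $2$-uniformly convex norm, take any $\mu>|s|$, and let $L:=c\|\cdot\|+M|\cdot|^2$ with $M$ so large that $M|\cdot|^2$ is $\mu$-convex for $\|\cdot\|$. Since $\sigma(s,\mu)\to s$ as $\mu\to\infty$, it suffices in both cases to prove variational $\sigma$-convexity for $\sigma:=\sigma(s,\mu)$.

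We have $L\ge c\|\cdot\|+\frac\mu2\|\cdot\|^2$, and hence $f(y)+L(-y)\ge c\|y\|$ on $\B_r$. By Lemma~\ref{conv}, the continuous function $f\ic rL$ is $\sigma$-convex on some ball $\B_{2\rho}\subset\B_r$, where we may assume $|\sigma|\rho\le c/4$. Let $g$ equal $f\ic rL$ on $\B_{2\rho}$ and $\infty$ elsewhere. Then $g\le f$ on $\B_{2\rho}$. We verify the conditions of Lemma~\ref{crit}.

If $(u,u^*)\in\Gamma_\delta$ with $\delta:=\min\{c,\rho\}$, then \eqref{Ss} and \eqref{harm} give
\[
f(y)+L(x-y)\ge f(u)+\la u^*,x-u\ra+\tfrac\sigma2\|x-u\|^2\quad\text{for all }x\in X,\ y\in\B_r .
\]
Thus $g(u)=f(u)$ and $u^*\in\partial g(u)$, which proves {\bf(B)}.

Next let $u^*\in\partial g(u)$ with $\|u^*\|\le c/2$. By Lemma~\ref{stab}, if $u\in\B_\rho$ is close enough to $0$, there is a minimizing sequence $\{y_k\}\subset\B_\rho$ for $g(u)$. By \eqref{sineq},
\[
g(u)+o(1)=f(y_k)+L(u-y_k)\ge g(y_k)+c\|u-y_k\|\ge g(u)+\tfrac c4\|u-y_k\|.
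\]
So $y_k\to u$ and $f(u)\le g(u)$. This proves {\bf(A)} with a sufficiently small radius.
\end{proof}

\section{Characterizations of Variational Convexity via Moreau Envelopes}\label{env}

For $\lm>0$, the {\em standard} and the {\em tilted Moreau envelopes} of $\ph$ are
\[
e_\lm\ph(x):=\inf_{w\in X}\Big\{\ph(w)+\frac1{2\lm}\|w-x\|^2\Big\},\qquad e_\lm^{\ox^*}\ph:=e_\lm\big(\ph-\la\ox^*,\cdot\ra\big).
\]
The proof in \cite{KKMP22} relies on the single-valuedness and continuity of proximal mappings established in \cite{BT04}. Under our assumptions proximal points need not exist, so a different argument is required.

We treat both envelopes at once. Given a pair $(\oz,\oz^*)\in\gph J$, define
\begin{equation}\label{ker}
\begin{gathered}
K(z):=\tfrac12\|\oz+z\|^2-\tfrac12\|\oz\|^2-\la\oz^*,z\ra,\qquad K_\lm(z):=\lm K(z/\lm),\\
E_\lm(x):=\inf_{y\in X}\big\{f(y)+K_\lm(x-y)\big\}.
\end{gathered}
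\end{equation}
Direct substitution shows that
\begin{equation}\label{ident}
\begin{aligned}
e_\lm^{\ox^*}\ph(\ox+x)&=E_\lm(x)+\ph(\ox)-\la\ox^*,\ox\ra&&\text{if }(\oz,\oz^*)=(0,0),\\
e_\lm\ph(\ox+\lm\oz+x)&=E_\lm(x)+\ph(\ox)+\la\ox^*,x\ra+\tfrac\lm2\|\oz\|^2&&\text{if }\oz^*=\ox^*.
\end{aligned}
\end{equation}
The kernel $K$ is convex and nonnegative, $K(0)=0$, and there are $a,b>0$ with
\begin{equation}\label{growth}
a\|z\|^2-b\le K(z)\le b(1+\|z\|^2)\quad\text{for all }z\in X .
\end{equation}
We call $K$ {\em admissible} if $K(z)=o(\|z\|)$ as $z\to0$ and $0$ is a strong minimizer of $K$. By convexity, the Lipschitz constant of such a kernel on $\B_\rho$ tends to zero with $\rho$. The kernel with $\oz=0$ is admissible in every Banach space. By Lemma~\ref{smul}, all kernels \eqref{ker} are admissible if the norms of $X$ and $X^*$ are Fr\'echet smooth.

If $f\ge-\alpha(1+\|\cdot\|^2)$ and $0<\lm<\lm_1:=a/(4\alpha)$, then
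\begin{equation}\label{coer}
f(y)+K_\lm(x-y)\ge\frac a{2\lm}\|x-y\|^2-\alpha(1+2\|x\|^2)-\lm b .
\end{equation}
For $x$ in a bounded set, minimizing sequences for $E_\lm(x)$ therefore end up in a fixed ball independent of $\lm$. Consequently $E_\lm(x)$ is finite and continuous in $(\lm,x)\in(0,\lm_1)\times X$. Moreover, Lemma~\ref{stab} applies to $E_\lm$ whenever $0$ is a strong minimizer of $f+K_\lm(-\,\cdot)$ on $X$.

Two lemmas, valid in every Banach space, precede the main theorem.

\begin{Lemma}\label{contact}
Let $g\ge0$ be l.s.c.\ and convex with $g(0)=0$, and let condition {\bf(A)} of Lemma~{\rm\ref{crit}} hold with radius $r$. Suppose that $L$ has $0$ as a strong minimizer and is $(r/2)$-Lipschitz near $0$. Then for each $\rho\in(0,r]$ we have $f\ic\rho L=g\ic\rho L$ near $0$.
\end{Lemma}
\begin{proof}
The inequality ``$\ge$'' is clear. Ekeland's principle gives a minimizing sequence for $(g\ic\rho L)(x)$ such that $y_k$ minimizes $g+L(x-\cdot)+\frac1k\|\cdot-y_k\|$ on $\B_\rho$. Let $x$ be near $0$ and $k$ large. By Lemma~\ref{stab}, $y_k$ is interior to $\B_\rho$ and $L$ is $(r/2)$-Lipschitz around $x-y_k$. The convex sum rule yields an element of $\partial g(y_k)$ of norm at most $r/2+1/k\le r$. Hence $f(y_k)=g(y_k)$, and ``$\le$'' follows.
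\end{proof}

A regular subgradient need not be proximal, and $K$ may be very flat at the origin. It is therefore not evident that $E_\lm$ near $0$ is determined by the values of $f$ near $0$. The second lemma shows that convexity of the envelopes forces this. Its proof uses the semigroup property of the Hopf--Lax formula.

\begin{Lemma}\label{hopf}
Let $f$ be prox-bounded with $0\in\hp f(0)$, and let $K$ be admissible. Suppose that $E_\lm$ is locally convex around $0$ for every $\lm\in(0,\lm_0)$, where $0<\lm_0\le\lm_1$. Then for each such $\lm$ we have $E_\lm\ge E_\lm(0)=0$ near $0$, and $0$ is a strong minimizer of $f+K_\lm(-\,\cdot)$ on $X$.
\end{Lemma}
\begin{proof}
The function $m(\lm):=E_\lm(0)$ is continuous and nonpositive. Fix $\lm\in(0,\lm_0)$ and a ball $\B_\rho$ on which $E_\lm$ is convex. Choose $v\in X^*$ with
\begin{equation}\label{v}
E_\lm(x)\ge m(\lm)+\la v,x\ra\quad\text{for all }x\in\B_\rho .
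\end{equation}
Let $K^*$ be the Fenchel conjugate of $K$, which is finite by \eqref{growth}.

\medskip\noindent
{\bf Claim 1:} {\em If $\{y_k\}$ is minimizing for $m(\lm)$ and $z_k:=-y_k/\lm$, then $\la v,z_k\ra-K(z_k)\to K^*(v)$.}\\[1ex]
Put $\ve_k:=f(y_k)+\lm K(z_k)-m(\lm)\to0$. By \eqref{v},
\[
\la v,x\ra\le\ve_k+\lm\big[K(z_k+x/\lm)-K(z_k)\big]\quad\text{for }x\in\B_\rho .
\]
Let $z\in X$. Since $\{z_k\}$ is bounded, we may take $x=\lm\tau(z-z_k)$ with a small $\tau\in(0,1)$ independent of $k$. Convexity of $K$ gives $\la v,z-z_k\ra\le\ve_k/(\lm\tau)+K(z)-K(z_k)$. Thus $\liminf_k[\la v,z_k\ra-K(z_k)]\ge\la v,z\ra-K(z)$ for every $z$, which proves the claim.

\medskip\noindent
{\bf Claim 2:} {\em The function $m$ is convex on $[\lm,\lm+t_0]$ for some $t_0>0$, and $m'_+(\lm)\ge-K^*(v)$.}\\[1ex]
By convexity, the infimal convolution of $K_\lm$ and $K_t$ is $K_{\lm+t}$. Hence
\[
m(\lm+t)=\inf_{x\in X}\big\{E_\lm(x)+tK(-x/t)\big\}.
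\]
For small $t>0$, the expression in braces is positive outside $\B_\rho$ by \eqref{growth} and \eqref{coer}. The infimum may then be taken over $\B_\rho$, where this expression is jointly convex in $(x,t)$. Together with continuity, this gives the convexity of $m$ on $[\lm,\lm+t_0]$. From \eqref{v} we also get $m(\lm+t)\ge m(\lm)-tK^*(v)$.

\medskip\noindent
{\bf Claim 3:} {\em We have $\displaystyle\limsup_{\mu\uparrow\lm}\frac{m(\lm)-m(\mu)}{\lm-\mu}\le-K^*(v)$.}\\[1ex]
Let $\mu_k\uparrow\lm$ and $t_k:=\lm-\mu_k$. Choose $y_k$ with $f(y_k)+K_{\mu_k}(-y_k)\le m(\mu_k)+t_k^2$. Since $K_\lm\le K_{\mu_k}$ and $m$ is continuous, $\{y_k\}$ is a bounded minimizing sequence for $m(\lm)$. Put $w_k:=-y_k/\mu_k$, so that $t_kw_k-y_k=\lm w_k$. For large $k$, inequality \eqref{v} yields
\[
m(\lm)+t_k\la v,w_k\ra\le E_\lm(t_kw_k)\le f(y_k)+\lm K(w_k)\le m(\mu_k)+t_kK(w_k)+t_k^2 .
\]
As $w_k+y_k/\lm\to0$, Claim~1 gives $K(w_k)-\la v,w_k\ra\to-K^*(v)$. Dividing by $t_k$ proves the claim.

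\medskip\noindent
{\bf Claim 4:} {\em We have $m(\mu)=o(\mu)$ as $\mu\downarrow0$.}\\[1ex]
Only points $y$ with $f(y)+K_\mu(-y)\le0$ matter, and by \eqref{coer} they tend to $0$ uniformly as $\mu\downarrow0$. Given $\eta\in(0,1)$, for small $\mu$ they satisfy $f(y)\ge-\eta\|y\|$. Then $z:=-y/\mu$ satisfies $K(z)\le\|z\|$, so $\|z\|\le C$ with $C$ depending only on $a$ and $b$. Hence $m(\mu)\ge-C\eta\mu$.

\medskip
Claims~2 and 3 hold at every $\lm\in(0,\lm_0)$, and they imply that $m$ is convex on this interval. Indeed, fix $\lm'\in(0,\lm_0)$, and let $\lm''>\lm'$ be the supremum of the $t<\lm_0$ for which $m$ is convex on $[\lm',t]$. If $\lm''<\lm_0$, then $m$ is convex on $[\lm',\lm'']$ and on an interval starting at $\lm''$, with $m'_-(\lm'')\le m'_+(\lm'')$. This contradicts the choice of $\lm''$.

Convexity and Claim~4 give $m\ge0$, so $m\equiv0$. Now \eqref{v} implies $\la v,x\ra\le E_\lm(x)\le K_\lm(x)=o(\|x\|)$. Thus $v=0$ and $E_\lm\ge0$ on $\B_\rho$. By Claim~1, every minimizing sequence for $m(\lm)$ satisfies $K(-y_k/\lm)\to0$, and admissibility gives $y_k\to0$.
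\end{proof}

We can now state the main result. Prox-regularity implies regular subsmoothness, and the latter implies $\ox^*\in\hp\ph(\ox)$. For prox-regular functions, assertions {\bf(i)}--{\bf(iv)} below are therefore exactly those of \cite[Theorem~4.6]{KKMP22}.

\begin{Theorem}\label{main}
Let $X$ be a Banach space, let $\ph\colon X\to\oR$ be l.s.c.\ and prox-bounded, and let $\ox^*\in\partial\ph(\ox)$. Consider these properties at $(\ox,\ox^*)$:
\begin{itemize}
\item[\bf(i)] $\ph$ is variationally convex.
\item[\bf(ii)] $\ox^*\in\hp\ph(\ox)$, and $\partial\ph$ is $\ph$-locally maximal monotone.
\item[\bf(iii)] $\ox^*\in\hp\ph(\ox)$, and $\partial\ph$ is $\ph$-locally monotone.
\item[\bf(iv)] $\ph$ is regularly subsmooth, and $e_\lm^{\ox^*}\ph$ is locally convex around $\ox$ for all small $\lm>0$.
\item[\bf(v)] $\ph$ is regularly subsmooth, and there is $\oz\in J^{-1}(\ox^*)$ such that $e_\lm\ph$ is locally convex around $\ox+\lm\oz$ for all small $\lm>0$.
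\end{itemize}
Then {\bf(i)}$\Longrightarrow${\bf(ii)}$\Longrightarrow${\bf(iii)} and {\bf(i)}$\Longrightarrow${\bf(iv)} always hold, and {\bf(iii)}$\Longrightarrow${\bf(i)} holds if $X$ is Asplund. Furthermore:
\begin{itemize}
\item[\bf(a)] If the norm of $X^*$ is G\^ateaux smooth and $\ph$ is weakly sequentially l.s.c.\ around $\ox$, then {\bf(i)} and {\bf(iv)} are equivalent.
\item[\bf(b)] If the norm of $X^*$ is Fr\'echet smooth, then {\bf(i)}--{\bf(iv)} are equivalent.
\item[\bf(c)] If the norms of $X$ and $X^*$ are Fr\'echet smooth, then {\bf(i)}--{\bf(v)} are equivalent.
\end{itemize}
\end{Theorem}
\begin{proof}
By Lemma~\ref{crit}, assertion {\bf(i)} implies prox-regularity. As in \cite{KKMP22}, the implications {\bf(i)}$\Longrightarrow${\bf(ii)}$\Longrightarrow${\bf(iii)} then follow from \eqref{vceq} and the maximal monotonicity of subdifferentials of proper l.s.c.\ convex functions \cite{R70}. Theorem~\ref{subd} gives {\bf(iii)}$\Longrightarrow${\bf(i)} in Asplund spaces, which include the reflexive spaces in {\bf(b)} and {\bf(c)}.

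Take the kernel \eqref{ker} with $(\oz,\oz^*)=(0,0)$ when dealing with {\bf(iv)}. When dealing with {\bf(v)} in case {\bf(c)}, take $\oz^*=\ox^*$ and the unique $\oz\in J^{-1}(\ox^*)$. In both situations $K$ is admissible. By \eqref{ident}, the convexity in question is that of $E_\lm$ around $0$.

Assume {\bf(i)}, and take $g$ and $r$ from Lemma~\ref{crit}. Then $g\ge0$, so $f\ge0$ on $\B_r$. For small $\lm$, estimate \eqref{coer} gives $f+K_\lm(-\,\cdot)\ge1$ outside $\B_r$. Hence $0$ is a strong minimizer of this function on $X$. Lemmas~\ref{stab} and \ref{contact} show that $E_\lm=f\ic rK_\lm=g\ic rK_\lm$ near $0$, and the last function is convex. This proves {\bf(iv)}, and also {\bf(v)} in case {\bf(c)}.

Conversely, assume that $f$ is regularly subsmooth and that $E_\lm$ is locally convex around $0$ for all small $\lm$. Fix a value of $\lm$ to which Lemma~\ref{hopf} applies, and write $E:=E_\lm$ and $L:=K_\lm$. Choose $\rho>0$ such that $E$ is convex and nonnegative on $\B_{2\rho}$. Following the sup-inf regularization of Lasry and Lions \cite{LL}, define
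\begin{equation}\label{g}
g(y):=\sup_{z\in\B_\rho}\big\{E(y+z)-L(z)\big\}\ \text{ for }y\in\B_\rho,\qquad g(y):=\infty\ \text{ otherwise}.
\end{equation}
This function is l.s.c.\ and convex. Taking $z=0$ and using $E(y+z)\le f(y)+L(z)$, we get $0\le g\le f$ on $\B_\rho$. In particular, $g(0)=0$. It remains to check the two conditions of Lemma~\ref{crit}.

\medskip\noindent
{\bf Claim 1:} {\em Condition {\bf(A)} holds for some $r\in(0,\rho]$.}\\[1ex]
Let $u^*\in\partial g(u)$ with $\|u\|,\|u^*\|\le r\le1$. Choose a minimizing sequence $\{z_k\}$ of $L-u^*$ with $L(z_k)\le\la u^*,z_k\ra$. By \eqref{growth} it is bounded by a constant $C$ independent of $u^*$, so $L(z_k)\le Cr$. By admissibility, $\sup_k\|z_k\|$ is as small as we wish when $r$ is small.

In view of Lemmas~\ref{hopf} and \ref{stab}, we can thus fix $r$, independently of $(u,u^*)$, so that $z_k\in\B_\rho$ and there are $y_k\in\B_\rho$ with
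\[
f(y_k)+L(u+z_k-y_k)\le E(u+z_k)+\tfrac1k\le g(u)+L(z_k)+\tfrac1k .
\]
The second inequality comes from \eqref{g}. In case {\bf(a)} we also require $f$ to be weakly sequentially l.s.c.\ at each point of $\B_r$. With $w_k:=u+z_k-y_k$, the estimate reads
\[
\big[f(y_k)-g(u)-\la u^*,y_k-u\ra\big]+\big[L(w_k)-\la u^*,w_k\ra\big]\le L(z_k)-\la u^*,z_k\ra+\tfrac1k .
\]
The first bracket is nonnegative because $f(y_k)\ge g(y_k)$. Hence it tends to zero, and $\{w_k\}$ is also a minimizing sequence of $L-u^*$.

The substitution $w=\oz+z/\lm$ turns $L(z)-\la u^*,z\ra$ into $\lm\big(\frac12\|w\|^2-\la\oz^*+u^*,w\ra\big)$ plus a constant. By Lemma~\ref{smul}, $u-y_k=w_k-z_k$ tends to zero weakly in case {\bf(a)}, and in norm in cases {\bf(b)} and {\bf(c)}. It follows that $f(y_k)\to g(u)$. The corresponding lower semicontinuity gives $f(u)\le g(u)$, which proves the claim.

\medskip\noindent
{\bf Claim 2:} {\em Condition {\bf(B)} holds for some $\delta>0$.}\\[1ex]
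Put $c:=r/2$. By regular subsmoothness with constant $c/4$, there is $\ve\in(0,c/4)$ such that each $(u,u^*)\in\Gamma_\ve$ satisfies $u^*\in\hp f(u)$ and
\[
f(y)\ge f(u)-\tfrac c2\|y-u\|\quad\text{for all }y\in\B_\ve .
\]
By Lemma~\ref{contact}, there is $\delta\in(0,\ve)$ such that
\begin{equation}\label{below}
f\ic\ve(c\|\cdot\|)=g\ic\ve(c\|\cdot\|)\le g\quad\text{on }\B_\delta .
\end{equation}
Fix $(u,u^*)\in\Gamma_\delta$, let $x$ be near $u$, and let $y\in\B_\ve$. If $\|y-u\|\ge4\|x-u\|$, then
\[
f(y)+c\|x-y\|\ge f(u)+\tfrac c2\|y-u\|-c\|x-u\|\ge f(u)+c\|x-u\|\ge f(u)+\la u^*,x-u\ra .
\]
If $\|y-u\|<4\|x-u\|$, then $u^*\in\hp f(u)$ and $\|u^*\|\le c$ give, uniformly in $y$,
\[
f(y)+c\|x-y\|\ge f(u)+\la u^*,y-u\ra-o(\|x-u\|)+\la u^*,x-y\ra .
\]
By \eqref{below}, we obtain $g(x)\ge f(u)+\la u^*,x-u\ra-o(\|x-u\|)$. Since $g(u)\le f(u)$, this shows that $u^*\in\partial g(u)$.

\medskip
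Lemma~\ref{crit} now yields {\bf(i)}.
\end{proof}

The following consequence extends \cite[Corollary~4.8]{KKMP22} beyond Hilbert spaces and weakly sequentially l.s.c.\ functions.

\begin{Corollary}
Let $X$ be uniformly convex and uniformly smooth, for instance $X=L^p$ with $1<p<\infty$. An l.s.c.\ prox-bounded function $\ph$ is variationally convex at $\ox$ for $\ox^*\in\partial\ph(\ox)$ if and only if it is prox-regular at $\ox$ for $\ox^*$ and $e_\lm\ph$ is locally convex around $\ox+\lm J^{-1}(\ox^*)$ for all small $\lm>0$.
\end{Corollary}
\begin{proof}
Both norms are Fr\'echet smooth, so Theorem~\ref{main}{\bf(c)} and Lemma~\ref{crit} apply.
\end{proof}

Some regularity assumption is needed in {\bf(iv)} even for $X=\R$. Let $\ph(x)=x$ on $\{0,1,\frac12,\frac13,\dots\}$ and $\ph=\infty$ elsewhere. Then $e_\lm\ph(x)=x^2/(2\lm)$ for $|x|\le\lm$, but $\partial\ph(1/n)=\R$ for all $n$, so {\bf(iii)} fails at $(0,0)$.

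\section{Necessity of the Geometric Assumptions}\label{nec}

We now show that none of the conditions on the norms in Theorem~\ref{main}{\bf(a)}--{\bf(c)} can be weakened. If the dual norm is not differentiable, almost minimizers in the envelope are spread out and can avoid small bumps placed on a convex function. The next lemma makes this precise.

\begin{Lemma}\label{bump}
Let $\ell\in S_{X^*}$ and $z_k\in S_X$ satisfy $\la\ell,z_k\ra\to1$. Let $A$ be a bounded linear operator from $X$ into a Banach space $Y$ such that $\{Az_k\}$ does not converge. Suppose that $Y$ has an equivalent Fr\'echet smooth norm $|\cdot|$. Then there is a $\mathcal C^1$ function $\ph\ge0$ on $X$ with $\ph(0)=0$ that is not variationally convex at $0$ for $0$, although $e_\lm\ph$ is locally convex around $0$ for every $\lm>0$.

If $|\cdot|$ is $2$-uniformly smooth, then $\nabla\ph$ is Lipschitz. If $Y=\R$, then $\ph$ is also weakly continuous.
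\end{Lemma}
\begin{proof}
Take a $\mathcal C^\infty$ function $\chi\colon\R\to[0,1]$ with $\chi(0)=1$ that vanishes outside $(-1,1)$, and take $e\in X$ with $\la\ell,e\ra=1$. Put $t_n:=4^{-n}$, $\rho_n:=t_n^2$, and $x_n:=t_ne$. The intervals $I_n:=(t_n-\rho_n,t_n+\rho_n)$, $n\ge1$, are disjoint. Define
\[
\ph(x):=\tfrac12\la\ell,x\ra^2+\beta(x),\qquad
\beta(x):=\sum_{n\ge1}\rho_n^3\,\chi\Big(\frac{\la\ell,x\ra-t_n}{\rho_n}\Big)\,\chi\Big(\frac{|A(x-x_n)|^2}{\rho_n^2}\Big).
\]
The $n$th term is $\mathcal C^1$ with derivative uniformly $O(\rho_n^2)$. If $|\cdot|$ is $2$-uniformly smooth, this derivative has Lipschitz constant $O(\rho_n)$. The smoothness and continuity statements follow by uniform convergence.

The operator $A$ does not vanish on $\ker\ell$, since otherwise $Az_k=\la\ell,z_k\ra Ae$ would converge. Choose $d\in\ker\ell$ with $|Ad|=1$. Then
\[
\ph(x_n\pm\rho_nd)=\tfrac12t_n^2<\ph(x_n).
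\]
Since $x_n\to0$, $\ph(x_n)\to0$, and $\nabla\ph(x_n)\to0$, the $0$-subgradient inequality fails. By Lemma~\ref{crit}, $\ph$ is not variationally convex at $0$ for $0$.

There is $\delta>0$ such that every tail of $\{Az_k\}$ has $|\cdot|$-diameter greater than $\delta$. Fix $\lm>0$. We claim that
\begin{equation}\label{same}
e_\lm\ph(x)=\frac{\la\ell,x\ra^2}{2(1+\lm)}\quad\text{whenever }|\la\ell,x\ra|<\lm\delta/8,
\end{equation}
which will finish the proof. The inequality ``$\ge$'' follows from $\beta\ge0$ and $\|w-x\|\ge|\la\ell,w-x\ra|$. For the converse, put $t:=\la\ell,x\ra/(1+\lm)$ and $y_k:=x-\lm tz_k$. Then $\la\ell,y_k\ra\to t$, and $\frac12\la\ell,y_k\ra^2+\frac1{2\lm}\|y_k-x\|^2$ tends to the right-hand side of \eqref{same}. It suffices to show that $\liminf_k\beta(y_k)=0$.

If $t$ lies in no $I_n$, then $\beta(y_k)\le\sum_n\rho_n^3\chi\big((\la\ell,y_k\ra-t_n)/\rho_n\big)\to0$. If $t\in I_n$, then for large $k$ only the $n$th term of $\beta(y_k)$ can be nonzero. Moreover, $t_n\le2t<\lm\delta/4$. Every tail of $\{Ay_k\}$ thus has diameter greater than $\lm t\delta\ge\lm\delta t_n/2>2\rho_n$. Hence $|A(y_k-x_n)|>\rho_n$, and so $\beta(y_k)=0$, for infinitely many $k$.
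\end{proof}

To produce the operator $A$ we use four classical facts. A bounded subset of $X$ is {\em limited} if every bounded operator $X\to c_0$ maps it onto a relatively compact set.
\begin{itemize}
\item Limited sets are relatively compact in reflexive spaces, and relatively weakly compact in spaces containing no copy of $\ell_1$ (Bourgain and Diestel \cite{BD}).
\item If $X$ contains a copy of $\ell_1$, then $X^*$ contains a copy of $C[0,1]^*$, and hence of $\ell_1([0,1])$ (Pe{\l}czy\'nski and Hagler; see \cite{Hag}).
\item The space $\ell_1([0,1])$ has no equivalent G\^ateaux smooth norm (Day \cite{Day}).
\item On a nonreflexive space, some functional does not attain its norm (James; see \cite{Meg}).
\end{itemize}

\begin{Theorem}\label{sharp}
Let $X$ be a Banach space, and let {\bf(i)}, {\bf(iv)}, {\bf(v)} be the assertions of Theorem~{\rm\ref{main}}, for l.s.c.\ prox-bounded functions $\ph$ and arbitrary pairs $(\ox,\ox^*)\in\gph\partial\ph$.
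\begin{itemize}
\item[\bf(a)] {\bf(i)}$\Longleftrightarrow${\bf(iv)} holds for all prox-regular and weakly sequentially l.s.c.\ $\ph$ if and only if the norm of $X^*$ is G\^ateaux smooth.
\item[\bf(b)] {\bf(i)}$\Longleftrightarrow${\bf(iv)} holds for all $\ph$ if and only if the norm of $X^*$ is Fr\'echet smooth. If $X$ has an equivalent $2$-uniformly smooth norm, this condition is necessary already for prox-regular $\ph$.
\item[\bf(c)] {\bf(i)}$\Longleftrightarrow${\bf(v)} holds for all $\ph$ if and only if the norms of $X$ and $X^*$ are Fr\'echet smooth.
\end{itemize}
\end{Theorem}
\begin{proof}
Sufficiency is contained in Theorem~\ref{main}, so we prove necessity.

{\bf(a)} Suppose that the dual norm is not G\^ateaux smooth. Interlacing the two sequences in \v Smulyan's criterion, we find $\ell\in S_{X^*}$, $z_k\in S_X$, and $A\in X^*$ such that $\la\ell,z_k\ra\to1$ while $\{Az_k\}$ diverges. Lemma~\ref{bump} with $Y=\R$ gives a counterexample. It is weakly continuous, and it is prox-regular because its derivative is Lipschitz.

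{\bf(b)} By {\bf(a)}, we may assume that the dual norm is G\^ateaux smooth but not Fr\'echet smooth. \v Smulyan's criterion gives $\ell\in S_{X^*}$ and a weakly Cauchy sequence $z_k\in S_X$ with $\la\ell,z_k\ra\to1$ that does not converge in norm. If $X$ has an equivalent $2$-uniformly smooth norm, Lemma~\ref{bump} with $Y=X$ and $A$ the identity gives a prox-regular counterexample.

In general, we arrange that $\{z_k\}$ is not limited. If $X$ is reflexive, the sequence converges weakly but not in norm. It is then not relatively compact, and so not limited. If $X$ is not reflexive, choose instead $\ell\in S_{X^*}$ not attaining its norm, and any $z_k\in S_X$ with $\la\ell,z_k\ra\to1$. This sequence has no weak cluster point. Since $X^*$ is G\^ateaux smooth, $X$ contains no copy of $\ell_1$, and again $\{z_k\}$ is not limited.

Thus $\{Az_k\}$ diverges for some $A\colon X\to c_0$. As $c_0$ has an equivalent Fr\'echet smooth norm \cite{DGZ}, Lemma~\ref{bump} gives a $\mathcal C^1$ function satisfying {\bf(iv)} but not {\bf(i)}.

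{\bf(c)} The counterexamples above have $\ox^*=0$, in which case {\bf(iv)} and {\bf(v)} coincide. Hence the dual norm is Fr\'echet smooth, and $J^{-1}$ is single-valued. Suppose that the norm of $X$ is not Fr\'echet differentiable at some $\oz\ne0$. Pick $\ox^*=\oz^*\in J(\oz)$. The kernel \eqref{ker} then satisfies $\limsup_{z\to0}K(z)/\|z\|>c$ for some $c>0$. Put
\[
\theta(t):=\frac{ct}{1+t},\qquad f:=\theta(\|\cdot\|),\qquad\ph:=f+\la\ox^*,\cdot\ra,\qquad\ox:=0 .
\]
Differentiation along rays shows that $\la u^*,u\ra=\theta'(\|u\|)\|u\|$ for $u^*\in\partial f(u)$. So $\|u^*\|\ge c/4$ when $0<\|u\|\le1$. Lemma~\ref{crit} with $g=\frac c2\|\cdot\|$ and $r=\delta=\min\{1,c/4\}$ shows that {\bf(i)} holds.

If {\bf(v)} held, then by \eqref{ident} some $E_\lm$ would be convex on a ball $\B_{2\rho}$. For $x\in\B_\rho$, choose a minimizing sequence for $E_\lm(x)$ with $f(y_k)+K_\lm(x-y_k)\le f(x)$. Then $\|y_k\|\le\|x\|$. Testing the infima $E_\lm(x-y_k)$ and $E_\lm(x+y_k)$ at $0$ and $2y_k$, respectively, we get
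\[
2E_\lm(x)\le\theta(2\|y_k\|)+2K_\lm(x-y_k)=2E_\lm(x)+\theta(2\|y_k\|)-2\theta(\|y_k\|)+o(1).
\]
Since $\theta(2t)<2\theta(t)$ for $t>0$, this forces $y_k\to0$. Hence $K_\lm(x)=E_\lm(x)\le f(x)\le c\|x\|$ on $\B_\rho$, contrary to the choice of $c$.
\end{proof}

One case is not settled by this theorem. For prox-regular functions that are not weakly sequentially l.s.c., on spaces without a $2$-uniformly smooth renorming, we have shown only that the exact condition lies between G\^ateaux and Fr\'echet smoothness of the dual norm.

\section{Nonzero Moduli and 2-Uniformly Convex Spaces}\label{mod}

In $\R^n$, passing to the Moreau envelope changes the modulus $s$ into $s/(1+\lm s)$; see the discussion in \cite[Section~3]{PR26}. Envelopes therefore recover $s$ only in the limit $\lm\downarrow0$, and it is natural to compare all moduli below $s$.

\begin{Theorem}\label{moduli}
Let $X$ be a Banach space, and fix a real number $s\ne0$. For an l.s.c.\ prox-bounded function $\ph$ and $\ox^*\in\partial\ph(\ox)$, consider these properties at $(\ox,\ox^*)$:
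\begin{itemize}
\item[\bf(i)] $\ph$ is variationally $\sigma$-convex for every $\sigma<s$.
\item[\bf(ii)] $\ox^*\in\hp\ph(\ox)$, and $\partial\ph$ is $\ph$-locally $\sigma$-monotone for every $\sigma<s$.
\item[\bf(iii)] $\ph$ is prox-regular, and for every $\sigma<s$ the envelope $e_\lm^{\ox^*}\ph$ is $\sigma$-convex around $\ox$ for all small $\lm>0$.
\end{itemize}
They are equivalent for all $(\ph,\ox,\ox^*)$ if and only if the norm of $X$ is $2$-uniformly convex. For $s>0$, the equivalence {\bf(i)}$\Longleftrightarrow${\bf(ii)} alone holds for all $(\ph,\ox,\ox^*)$ if and only if $X$ admits an equivalent $2$-uniformly convex norm.
\end{Theorem}
\begin{proof}
If $X$ has an equivalent $2$-uniformly convex norm, then {\bf(i)}$\Longleftrightarrow${\bf(ii)} by Theorem~\ref{subd}. The remaining statements are proved in three claims. We use the kernel $K=\frac12\|\cdot\|^2$.

\medskip\noindent
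{\bf Claim 1:} {\em If $K$ is $\kappa$-convex for some $\kappa>0$, then {\bf(ii)}$\Longleftrightarrow${\bf(iii)}.}\\[1ex]
Under either assertion, $f$ satisfies the $s'$-subgradient inequality for some $s'$ and $\ve$. Put $r:=\ve/2$ and $L:=K_\lm$, which is $\mu$-convex with $\mu:=\kappa/\lm$. Let $\lm$ be small. Then $s'+\mu>0$, and by \eqref{Ss} and \eqref{coer} the origin is a strong minimizer of $f+L$ on $X$. Lemma~\ref{stab} gives $E_\lm=f\ic rL$ near $0$.

Under {\bf(ii)}, Theorem~\ref{subd} allows any $s'<s$. By Lemma~\ref{conv}, $E_\lm$ is $s'\kappa/(\kappa+\lm s')$-convex near $0$. This modulus tends to $s'$ as $\lm\downarrow0$, which gives {\bf(iii)}.

Assume {\bf(iii)} and let $\sigma<s$. We adapt the translation argument of \cite{KMP,KKMP22}. Fix a small $\lm$ and $\rho\in(0,r]$ such that $E_\lm$ is $\sigma$-convex and equal to $f\ic rL$ on $\B_{2\rho}$. Let $(u,u^*)\in\Gamma_\delta$ with $\delta:=\min\{\rho,\rho/\lm\}$. By reflexivity there is $z$ with $u^*\in\partial L(z)$, and $\|z\|=\lm\|u^*\|<\rho$. From \eqref{Ss}, \eqref{sineq}, and \eqref{harm} we get, for $x\in X$ and $y\in\B_r$,
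\[
f(y)+L(x-y)\ge f(u)+L(z)+\la u^*,x-u-z\ra+\tfrac12\sigma(s',\mu)\|x-u-z\|^2 .
\]
Hence $E_\lm(u+z)=f(u)+L(z)$ and $u^*\in\hp E_\lm(u+z)$. The $\sigma$-convexity of $E_\lm$ now yields
\[
f(x)+L(z)\ge E_\lm(x+z)\ge f(u)+L(z)+\la u^*,x-u\ra+\tfrac\sigma2\|x-u\|^2\quad\text{for }x\in\B_\rho .
\]
This is the $\sigma$-subgradient inequality, and {\bf(ii)} follows.

\medskip\noindent
{\bf Claim 2:} {\em If {\bf(ii)}$\Longrightarrow${\bf(iii)} always holds, then the norm is $2$-uniformly convex.}\\[1ex]
For $s>0$, the indicator function of $\{0\}$ satisfies {\bf(ii)} at $(0,0)$, and its envelope is $\frac1{2\lm}\|\cdot\|^2$. By {\bf(iii)} and homogeneity, this envelope is $(s/2)$-convex on $X$ for small $\lm$, as required.

Let $s<0$, and suppose that \eqref{dual2} fails for every $C$. Choose $v_k\in X^*$ and $w_k\in S_{X^*}$ with
\begin{equation}\label{bad}
q(v_k+w_k)+q(v_k-w_k)-2q(v_k)\ge k4^k,\qquad k\ge1 .
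\end{equation}
Define a compact operator from $X$ into the Hilbert space $\ell_2(\R^2)$ by
\[
Ax:=\gamma\Big(2^{-k}\la w_k,x\ra,\ \frac{2^{-k}}{1+\|v_k\|}\la v_k,x\ra\Big)_{k\ge1},
\]
where $\gamma>0$ is so small that $\|A\|^2\le|s|$. Let $H$ be the closure of $A(X)$, with norm $|\cdot|$, and regard $A$ as an operator into $H$. Projecting multiples of the coordinate vectors onto $H$ gives $\xi_k,\eta_k\in H$ with $A^*\xi_k=v_k$, $A^*\eta_k=w_k$, and $|\eta_k|\le2^k/\gamma$.

The quadratic form $\ph(x):=-\frac12|Ax|^2$ satisfies {\bf(ii)} at $(0,0)$. Let $\lm\|A\|^2<1$. Writing $\ph(w)=\inf_{\xi\in H}\{\frac12|\xi|^2-\la\xi,Aw\ra\}$ and exchanging infima, we obtain
\[
e_\lm\ph(x)=-F^*(Ax),\qquad F(\xi):=\tfrac12|\xi|^2-\lm q(A^*\xi).
\]
The function $F$ lies between two positive multiples of $|\cdot|^2$. It is weakly sequentially l.s.c.\ because $A^*$ is compact. So $F^*$ and $F^{**}$ are finite and continuous, and the supremum defining $F^*$ is attained.

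Suppose that $e_\lm\ph$ is $\sigma$-convex near $0$ for some $\sigma\in\R$. Homogeneity and the density of $A(X)$ give
\[
F^*(\zeta+Ah)+F^*(\zeta-Ah)-2F^*(\zeta)\le|\sigma|\,\|h\|^2\quad\text{for all }\zeta\in H,\ h\in X.
\]
Any two elements of $\partial F^*(\zeta)$ thus agree on $A(X)$, so $\partial F^*$ is single-valued. This forces $F$ to be convex, by a known argument (cf.\ \cite{VHZ}) that we recall. Given $\xi\in H$, take $\zeta\in\partial F^{**}(\xi)$, so that $\partial F^*(\zeta)=\{\xi\}$. Every maximizer in the definition of $F^*(\zeta)$ belongs to $\partial F^*(\zeta)$. Hence $F(\xi)=\la\zeta,\xi\ra-F^*(\zeta)=F^{**}(\xi)$.

Now $F(\xi_k+\eta_k)+F(\xi_k-\eta_k)\ge2F(\xi_k)$ and \eqref{bad} give $\lm k4^k\le|\eta_k|^2\le4^k/\gamma^2$ for all $k$, which is impossible. Thus {\bf(iii)} fails for $\ph$, and the claim follows.

\medskip\noindent
{\bf Claim 3:} {\em If $s>0$ and {\bf(ii)}$\Longrightarrow${\bf(i)} always holds, then $X$ has an equivalent $2$-uniformly convex norm.}\\[1ex]
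The function $\ph=\|\cdot\|$ satisfies {\bf(ii)} at $(0,0)$ because $\Gamma_1\subset\{0\}\times X^*$. Lemma~\ref{crit} with $\sigma:=s/2$ gives a $\sigma$-convex function $g$ such that $\frac\sigma2\|\cdot\|^2\le g\le\|\cdot\|$ on some $\B_r$. After symmetrization we may assume that $g$ is even. Being convex and bounded on $\B_r$, it is $M$-Lipschitz on $\B_{r/2}$ for some $M>0$.

We pass to a sublevel set, as is customary for uniformly convex functions \cite{BGHV}. With $\tau:=\min\{r,\sigma r^2/32\}$, the set $D:=\{x\in\B_r\mid g(x)\le\tau\}$ is closed, convex, and symmetric, and $\B_\tau\subset D\subset\B_{r/4}$. For $x,y\in D$ we have $g(\frac{x+y}2)\le\tau-\frac\sigma8\|x-y\|^2$. So $D$ contains the ball about $\frac{x+y}2$ of radius $\min\{\frac\sigma{8M},\frac1r\}\|x-y\|^2$. The gauge of $D$ is therefore an equivalent $2$-uniformly convex norm.
\end{proof}

In Euclidean spaces, assertion {\bf(iii)} of Theorem~\ref{subd} yields variational convexity with the modulus $s$ itself \cite{R25}. Our last example shows that for other norms the restriction $\sigma<s$ in that theorem cannot be removed.

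\begin{Example}
Let $X=\R^2$ with the $\ell_1$-norm, and let $\ph(t,b):=\frac12t^2+|b|$. The set $\Gamma_1$ at $(0,0)$ consists of the pairs $((t,0),(t,p))$ with $|t|,|p|<1$, so $\partial\ph$ is $\ph$-locally $1$-monotone.

Suppose that a $1$-convex function $g$ satisfies the conditions of Lemma~\ref{crit}, and put $w(t,b):=g(t,b)-\frac12t^2$. Near the origin we have $0\le w(t,b)\le|b|$. For small $|t|$ and small $a,b>0$, apply \eqref{sconv} to the segment with midpoint $(t,b)$ and endpoints $(t\pm a,2b)$ and $(t\mp a,0)$. This gives
\[
w(t\pm a,2b)-2w(t,b)\ge(a+b)^2-a^2\ge2ab .
\]
Let $\chi\ge0$ be smooth and supported near $0$ with $\int\chi=1$, and put $W(b):=\int\chi(t)w(t,b)\,dt$. We have $\int\big|\frac12(\chi(t+a)+\chi(t-a))-\chi(t)\big|\,dt\le Ca^2$ for some $C>0$. Averaging over the two signs and integrating against $\chi$, we obtain
\[
W(2b)-2W(b)\ge2ab-2Ca^2b .
\]
Fix a small $a\le1/(2C)$. Then $W(2b)/(2b)-W(b)/b\ge a/2$ for all small $b>0$. Repeatedly halving $b$ contradicts $0\le W(b)/b\le1$. Hence $\ph$ is not variationally $1$-convex at $0$ for $0$.
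\end{Example}

\end{document}
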